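# Tight Runtime and Precision Bounds for the Chu–Wong Buffer and Wire Sizing Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—The algorithm SBWS of Chu and Wong minimizes the Elmore delay of a line of $n$ buffers and wire segments by a binary search on one resistance. Its authors proved a runtime of $O(n^2+n\log(1/\epsilon))$, observed linear behavior, and conjectured that a much better bound holds. We show that when the electrical parameters lie in a fixed range, the worst-case runtime is $\Theta(n^{3/2}+n\log(1/\epsilon))$. The lower bound holds even if all buffers are identical and all segments are identical. With at most $m$ buffers, the worst-case number of passes over the line is $\Theta(\sqrt m\log(2n/m)+\log(1/\epsilon))$. For almost all loads in $[1,2]$ on our lines of identical components, stopping after $o(\sqrt n)$ passes, or storing the searched resistance in $o(\sqrt n)$ significant bits, gives a delay $2^{\Omega(n)}$ times the optimum. The lower bounds concern this search method, not every algorithm for the sizing problem.

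**Index Terms**—Buffer sizing, Elmore delay, lower bounds, numerical precision, wire sizing.

## I. INTRODUCTION

Long wires account for much of the delay of a VLSI circuit. Two standard remedies are to vary the width of a wire along its length and to size the buffers placed on it. Each choice affects the other, so the two are best made together.

Cong and Leung [8] introduced greedy wire sizing under the Elmore model [9]. Chu and Wong [4] proved that its continuous version runs in linear time at fixed precision when there are no buffers. Chen *et al.* [2] sized the gates and wires of general circuits by Lagrangian relaxation. For a buffered line, a closed form is known when fringing capacitance is ignored [6], and Vogel and Wong [12] derived a sizing function for evenly spaced buffers.

The work closest to ours is [5], which treats arbitrary buffer positions and includes fringing capacitance. Its algorithm SBWS guesses the upstream resistance at the sink, computes all sizes in one backward pass, and corrects the guess by bisection. The analysis allows an error to double at each component, and gives $O(n+\log(1/\epsilon))$ passes. Yet about 12 passes sufficed in experiments with up to 10 000 components. The first open problem of [5] is to narrow this gap. We know of no later improvement and no published lower bound.

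In this paper, we close the gap. As in the analysis of [5], the electrical parameters lie in a fixed range unless stated otherwise. Our results are the following.

- SBWS makes $\Theta(\sqrt n+\log(1/\epsilon))$ passes in the worst case. The hard lines use one type of buffer and one type of segment. Choosing different comparison points does not help.
- With at most $n$ components and at most $m\ge1$ buffers, the worst case is $\Theta(\sqrt m\log(2n/m)+\log(1/\epsilon))$ passes.
- If the parameters may range from $1/K$ to $K$, where $4\le K\le 2^n$, the worst case is $\Theta(\sqrt{n\log K}+\log(1/\epsilon))$ passes. At fixed precision, quadratic runtime therefore requires an exponentially wide range.
- The searched resistance needs $\Theta(\sqrt n)$ significant bits in the worst case, at fixed precision. With $o(\sqrt n)$ bits, the resulting delay can be exponentially larger than the optimum.

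Three ingredients are classical. SBWS is a single shooting method, and such methods are known to amplify errors [1]. Without fringing capacitance, the product of upstream resistance and downstream capacitance is constant along an optimal line; this underlies [6] and the equal-effort rule for gate chains [11]. Finally, Lemma 3 is a discrete form of the square-root growth estimates for inhomogeneous strings [7], [10]. Our contribution is to connect these estimates to SBWS, to bound the strings that a sized line can produce, and to construct lines that attain the bounds.

Section II recalls the problem and the algorithm. Section III determines the worst-case runtime, and Section IV gives the extensions. Section V contains a numerical example and closing remarks. The longer proofs are in the Appendix.

## II. PROBLEM FORMULATION AND THE ALGORITHM SBWS

A *line* consists of a driver of resistance $R_D$, components $1,\dots,n$, and a load $C_L$. Component $i$ has size $x_i>0$ and resistance $\hat r_i/x_i$. A buffer has input capacitance $\hat c_ix_i$ and isolates the capacitance behind it. A wire segment is a $\pi$-circuit of total capacitance $\hat c_ix_i+f_i$. The Elmore delay is the sum, over all resistances, of the resistance times its downstream capacitance up to the next buffer or the sink. The problem is to minimize this sum.

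The procedure $SOLVE(R_n)$ of [5] sets $C_n=C_L$ and treats $i=n,\dots,1$. For a buffer it sets
$$x_i=\frac{\hat r_i}{R_i},\qquad R_{i-1}=\frac{\hat r_iC_i}{\hat c_ix_i^2},\qquad C_{i-1}=\hat c_ix_i. \tag{1}$$
For a segment it finds the unique $x_i>0$ that makes the two expressions for $R_{i-1}$ agree in
$$R_{i-1}=R_i-\frac{\hat r_i}{x_i}=\frac{\hat r_i(C_i+f_i/2)}{\hat c_ix_i^2},\qquad C_{i-1}=C_i+\hat c_ix_i+f_i. \tag{2}$$
It returns $R_0$. We call one execution a *run*, and we always order its steps from the sink to the source. We use one result of [5, Sec. III]: the sizes computed by a run are optimal for the line whose driver resistance is $R_0$.

SBWS starts from a guess $G$ and multiplies or divides it by $\sigma$ until an interval $[R,\sigma R]$ contains the solution of $SOLVE(R_n)=R_D$. It then bisects until
$$1/(1+\epsilon)\le SOLVE(R_n)/R_D\le 1+\epsilon. \tag{3}$$
We take $0<\epsilon\le1$, $G=R_D$ and $2\le\sigma\le\max\{2,n\}$, which includes the version analyzed in [5]. Real arithmetic and square roots have unit cost, so a run takes $\Theta(n)$ time.

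Let $\tau_i=\hat r_i\hat c_i$. For $K\ge4$, a line is *$K$-bounded* if $R_D$, $C_L$ and all $\tau_i$ lie in $[1/K,K]$, and all $f_i$ lie in $[0,K]$. The proof of [5, Lemma 5] also treats the parameters as constants. A *unit line* has $R_D=1$ and $C_L\in[1,2]$, and every $\hat r_i$, $\hat c_i$ and $f_i$ equals 1.

## III. THE WORST-CASE RUNTIME OF SBWS

The number of calls to $SOLVE$ is governed by the *sensitivity* of a run,
$$A=\frac{\partial\ln R_0}{\partial\ln R_n}.$$
We first derive a linear recurrence for $A$. We then bound $A$ from above and construct lines that meet the bound.

A run carries a state $(R,C)$. Write $P=RC$, and in particular $P_i=R_iC_i$. A *shunt step* adds a capacitance $\varphi$ to $C$, and so adds $\varphi R$ to $P$. A *gain step* multiplies $R$ and divides $C$ by the same factor. Neither step decreases $P$.

**Lemma 1:** A buffer is a gain step with factor $P/\tau_i$. A segment is a shunt step with $\varphi=f_i/2$, a gain step with factor $1/t$, and another shunt step with $\varphi=f_i/2$. Here $t>1$ is determined by the value of $P$ at the gain step through
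$$(t-1)^2/t=\tau_i/P. \tag{4}$$

*Proof:* The buffer case follows from (1). For a segment, put $t=R_i/R_{i-1}$ and $\bar C=C_i+f_i/2$. By (2), $\hat r_i/x_i=(t-1)R_{i-1}$ and $\hat c_ix_i=(t-1)\bar C$. Multiplying these gives (4), and $C_{i-1}=t\bar C+f_i/2$. ∎

Put $h=\ln t$, so that (4) reads $2\sinh(h/2)=\sqrt{\tau_i/P}$. To a gain step we attach the number $s=1$ for a buffer, and
$$s=\tanh(h/2)=(1+4P/\tau_i)^{-1/2}$$
for a segment. For a segment we have
$$2s\le h\le\sqrt{\tau_i/P}\le t-1,\qquad 1/t\le P/\tau_i,\qquad t\le2\ \text{ if }P\ge2\tau_i. \tag{5}$$
To a shunt step we attach $\theta=\varphi/(C+\varphi)=1-P_{\rm before}/P_{\rm after}$. Over any sequence of consecutive steps,
$$\textstyle\sum\theta\le\ln(P_{\rm end}/P_{\rm start}). \tag{6}$$

**Lemma 2:** Let $(a,p)$ be the derivative of $(\ln R,\ln P)$ under a perturbation of the initial state. A gain step maps it to $(a+sp,\ p)$. A shunt step maps it to $(a,\ (1-\theta)p+\theta a)$.

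*Proof:* Differentiate the steps of Lemma 1, using $dh/d\ln P=-\tanh(h/2)$. ∎

Unless stated otherwise, the perturbed variable is $\ln R_n$. Then $(a,p)$ starts at $(1,1)$, and $A$ is the final value of $a$. By induction, $1\le p\le a$, and both are nondecreasing along the run. In particular, $SOLVE$ is an increasing bijection of $(0,\infty)$.

The next lemma is the source of the square roots in our bounds.

**Lemma 3:** Let $S,M>0$.

1. If $M\ge1$ and a block of consecutive steps has $\sum s\le S$ and $\sum\theta\le M$, then the block multiplies $a$ by at most $\exp(3\sqrt{SM})$.
2. If $M\le1$ and a block with $\sum\theta\ge M$ is followed by a block with $\sum s\ge S$, then together they multiply $a$ by at least $SM/2$.

*Proof:* 1) Let $\mu=\sqrt{S/M}$ and $\Phi=a+\mu p$. Initially $\Phi\le e^\mu a$. A gain step multiplies $\Phi$ by at most $1+s/\mu$, and a shunt step by at most $1+\mu\theta$. Finally, $\mu+S/\mu+\mu M\le3\sqrt{SM}$.

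2) Let $a_*$ be the initial value of $a$. After the first block, $p\ge a_*(1-\prod(1-\theta))\ge a_*(1-e^{-M})\ge a_*M/2$. The second block adds at least $S$ times this to $a$. ∎

The following lemma is proved in the Appendix. Its main point is that a line cannot accumulate much of $\sum s$ while $P$ is large.

**Lemma 4:** Consider a run with $1/K\le R_0\le K$ on a $K$-bounded line with at most $n$ components.

1. Throughout the run, $1/(6K^3)<P\le6K^2n^2$. The optimal delay of the line is also at most $6K^2n^2$.
2. $\ln A=O(\sqrt{n\log K})$, with an absolute constant.

Let $A_{\max}$ be the largest sensitivity among runs whose $R_0$ is within a factor 2 of $R_D$. Lemma 4 applies to these runs with $2K$ in place of $K$. Let $R_n'$ be the optimal value of $R_n$. By part 1, SBWS brackets $R_n'$ in $O(\log(Kn))$ calls. Test (3) holds whenever
$$|\ln(R_n/R_n')|\le\ln(1+\epsilon)/A_{\max}, \tag{7}$$
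and after $k$ bisections the left side is at most $\sigma2^{-k}$. Hence the number of calls is
$$O\big(\log(Kn)+\log(A_{\max}/\epsilon)\big). \tag{8}$$

For a lower bound, one very sensitive run is not enough, since bisection might hit the right value by luck. We therefore let the load vary. The next lemma, proved in the Appendix, shows that the run changes little as long as $R_0$ changes little.

**Lemma 5:** Suppose two runs over the same components have loads $C_L,\tilde C_L$ and return $R_0,\tilde R_0$. Put $\Delta=|\ln(C_L/\tilde C_L)|+|\ln(R_0/\tilde R_0)|$. At every step, their values of $R$ agree within a factor $e^\Delta$, and so do their values of $P$. Their values of $s$ and $\theta$ agree within a factor $e^{2\Delta}$.

Our lower bounds apply to more than bisection. Fix everything about the line except $C_L$. A *search rule* is a binary tree with a number $q>0$ at each node, together with a guess $G(C_L)>0$ satisfying $|d\ln G/d\ln C_L|\le1/4$. At a node, the rule calls $SOLVE(qG)$ and moves to a child according to a comparison of the result with $R_D$. The tree may depend on $\epsilon$ and on all data except $C_L$. Until it stops, SBWS follows a search rule.

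**Lemma 6:** Let component $n$ be a buffer, and let $I$ and $J$ be intervals. Suppose that $A\ge A_{\min}$ for every run with $\ln R_0\in I$ and $\ln C_L\in J$. Then for each $q$, the set of $z=\ln C_L\in J$ with $\ln SOLVE(qG)\in I$ has length at most $4|I|/A_{\min}$.

*Proof:* Differentiate with respect to $z$. Initially $(a,p)=(\gamma,\gamma+1)$ with $|\gamma|\le1/4$. After the first buffer this becomes $(2\gamma+1,\gamma+1)$, which is at least $\frac14(2,1)$ in both coordinates. The derivative with respect to $\ln R_n$ equals $(2,1)$ at that point. The maps of Lemma 2 have nonnegative coefficients, so $d\ln SOLVE(qG)/dz\ge A/4>0$. The set is therefore an interval on which this derivative is at least $A_{\min}/4$. ∎

Call a run *admissible* if $C_L\in[1,2]$ and $R_0$ is within a factor 2 of $R_D$. Suppose that component $n$ is a buffer and that all admissible runs have $A\ge A_{\min}$. The first $k$ levels of a search rule have fewer than $2^k$ nodes. By Lemma 6, each node satisfies (3) on a set of $z$ of length at most $8\epsilon/A_{\min}$. To succeed for all loads, these sets must cover $[0,\ln2]$. So for some load in $[1,2]$, the number of calls needed to satisfy (3) is at least
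$$\max\{1,\ \log_2(A_{\min}/\epsilon)-4\}. \tag{9}$$

It remains to build the hard line. We choose its components while running $SOLVE$, placing a buffer whenever $R\le1/(4n)$ and a segment otherwise. This keeps $R$ of order $1/n$, which spreads a constant total of $\theta$ evenly among $\Omega(n)$ buffers. The details are in the Appendix.

**Lemma 7:** For every large $n$ there is a unit line $U_n$ with $n$ components, of which component $n$ is a buffer, and a *reference run* with $C_L=1$ and $R_n=2$, such that the following hold.

1. The reference run has $2\le P\le50$ and $R\ge1/(8n)$ throughout, and $1\le R_0<100$.
2. Apart from $O(\log n)$ components at each end, any 31 consecutive components include a buffer and a segment.
3. Fix $\Gamma\ge1$. If a run keeps $R$ and $P$ within a factor $\Gamma$ of the reference run over the first $\lfloor n/2\rfloor$ components, then $a\ge2^{\Omega(\sqrt n)}$ after those components.

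By Lemma 5, every admissible run on $U_n$ is within a factor 400 of the reference run. So (9) applies with $A_{\min}=2^{\Omega(\sqrt n)}$. For bounded $n$, apply (9) to a line of unit buffers with $A_{\min}=1$. Together with (8) and Lemma 4, this proves our main theorem.

**Theorem 1:** For every fixed $K\ge4$, the worst-case runtime of SBWS on $K$-bounded lines with $n$ components is
$$\Theta\big(n^{3/2}+n\log(1/\epsilon)\big).$$
The lower bound is attained on unit lines, and it holds for every search rule that runs until (3) is satisfied.

The lower bound also covers the initial guess used in the experiments of [5]. Let $\hat r,\hat c,f$ be the sums of the segment parameters, and let $m$ be the number of buffers. On $U_n$ that guess is $G=\hat r\hat c\,\rho^{-2}e^{-\ell}$, where $\ell=\ln(C_L+f/2)$ and $\rho>0$ solves $e^{\rho+\ell}=(\hat r\hat c/\rho^2)^{m+1}$. Thus $d\ln G/d\ell=-1+2/(\rho+2m+2)\in[-1,0]$. Also $d\ell/d\ln C_L\le1/4$ once $f\ge12$, so this version follows a search rule too.

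## IV. EXTENSIONS TO BUFFER COUNT, PARAMETER RANGE, AND PRECISION

A line usually has far fewer buffers than segments, so we next determine the dependence on the number of buffers. We also let $K$ grow. The three lemmas of this section are proved in the Appendix.

**Lemma 8:** Fix $K\ge4$ and let $1\le m\le n$. Consider the $K$-bounded lines with at most $n$ components and at most $m$ buffers.

1. Every run with $1/K\le R_0\le K$ has $\ln A=O(\sqrt m\log(2n/m))$.
2. Some such line has a buffer next to the sink and satisfies $\ln A\ge\Omega(\sqrt m\log(2n/m))-O(1)$ for all admissible runs.

For large $K$ we use an explicit family. Let $0<f\le1/3$ and $\omega=1/(1-3f/2)$. The line $V(N,f)$ has $R_D=2\omega^N$ and $N$ cells, numbered $j=0,\dots,N-1$ from the sink. In the order of a run, cell $j$ consists of a buffer with $\tau=\omega^{j-1}$ and a segment with $\tau=\omega^j(1+\omega f)$ and fringing capacitance $f$.

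**Lemma 9:** On $V(N,f)$, the run with $C_L=1$ and $R_n=2$ returns $R_D$. Every run with $|\ln C_L|+|\ln(R_0/R_D)|\le\Delta$ has
$$A\ge\big(1+e^{-2\Delta}\sqrt{2f}\big)^N.$$

Given $4\le K\le2^n$, take $N=\lfloor n/2\rfloor$ and $\omega=K^{1/(2n)}$, so that $f=\Theta((\log K)/n)$. The line is $K$-bounded for all loads in $[1,2]$. If $n$ is odd, add a buffer with $\tau=R_D$ at the source. It has gain 1 in the first run of Lemma 9, so by Lemma 5 an admissible run leaves the cells with $R$ within a factor 4 of $R_D$. For either parity, Lemma 9 with $\Delta=\ln8$ gives $\ln A=\Omega(\sqrt{n\log K})$ for all admissible runs.

We now combine these bounds and Lemma 4 with (8) and (9). In both cases below, the term $\log(Kn)$ of (8) is absorbed.

**Theorem 2:** The worst-case number of calls that SBWS makes to $SOLVE$ on $K$-bounded lines is

1. $\Theta(\sqrt m\log(2n/m)+\log(1/\epsilon))$ for fixed $K\ge4$, at most $n$ components, and at most $m$ buffers, where $1\le m\le n$;
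2. $\Theta(\sqrt{n\log K}+\log(1/\epsilon))$, with absolute constants, for $n$ components and $4\le K\le2^n$.

Both lower bounds hold for every search rule that runs until (3) is satisfied.

One might hope that test (3) is merely too strict, and that a rougher value of $R_n$ would still give a good delay. This is not so. On $U_n$, let $R_{\rm mid}$ be the value of $R$ after the first $\lfloor n/2\rfloor$ components of a run. For a given load, call $R_n$ *close* if its $R_{\rm mid}$ is within a factor 2 of that of the optimal run.

**Lemma 10:** Let $C_L\in[1,2]$. If $R_n$ is not close, then the sizes computed by $SOLVE(R_n)$ on $U_n$ have delay at least $2^{\Omega(n)}$.

Close values are hard to hit. By Lemma 5, the optimal run is within a factor 200 of the reference run. So a close value puts $\ln R_{\rm mid}$ in a fixed interval $I$ of length $2\ln400$, centered at the reference value.

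Now regard the first $\lfloor n/2\rfloor$ components as a line of their own. By Lemma 5, every run on it with $C_L\in[1,2]$ and $\ln R_{\rm mid}\in I$ is within a factor 800 of the reference run. Let $\ln C_L$ be uniform in $[0,\ln2]$. By Lemmas 6 and 7, any one node of a search rule, or any one fixed number, is close with probability at most $2^{-\Omega(\sqrt n)}$.

A search rule has fewer than $2^k$ nodes in its first $k$ levels. Every close value lies in $[1/400,1600]$, which contains $O(2^k)$ numbers with at most $k$ significant bits. The optimal delay is $O(n^2)$ by Lemma 4. A union bound now gives the following theorem.

**Theorem 3:** There is a constant $c>0$ such that the following holds for all large $n$ and every search rule. On $U_n$, with $\ln C_L$ uniform in $[0,\ln2]$, with probability at least $1-2^{-c\sqrt n}$,

1. each of the first $c\sqrt n$ calls produces sizes whose delay is at least $2^{cn}$ times the optimum;
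2. so does every $R_n$ with at most $c\sqrt n$ significant bits, even though $SOLVE$ is evaluated exactly.

Part 2 does not depend on how $R_n$ is found. It is tight: for fixed $K$, (7) and Lemma 4 show that $O(\sqrt n+\log(1/\epsilon))$ significant bits in $R_n$ always suffice for (3). The constant memory of SBWS is thus a constant number of registers, at least one of which needs $\Omega(\sqrt n)$ bits in the worst case.

## V. A NUMERICAL EXAMPLE AND CONCLUDING REMARKS

The effect already occurs at the size and tolerance tested in [5], namely $n=10\,000$ and $\epsilon=0.1\%$. The figures below come from the lemmas, not from simulation.

Take $V(5000,\,9\times10^{-5})$. All its $\tau_i$ lie within a factor 2 of one another. Let $\ln C_L$ be uniform in $[0,\ln1.001]$. By Lemma 9, every run that satisfies (3) has
$$A\ge\big(1+0.996\sqrt{0.00018}\big)^{5000}>2^{95}.$$
By Lemma 6, a fixed $R_n$ satisfies (3) with probability at most $2^{-92}$. By Lemma 5, any such $R_n$ lies in $[1,4)$, which contains $2^{53}$ double-precision numbers. So with probability at least $1-2^{-39}$, no double-precision value of $R_n$ passes the exactly evaluated stopping test.

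This does not conflict with the reported experiments. Lemma 1 and (5) give, for a line with $m$ buffers,
$$\sum s\le m+\frac12\sum_{\rm segments}h=m+\frac12\Big(\ln\frac{R_n}{R_0}+\sum_{\rm buffers}\ln\frac{P}{\tau_i}\Big). \tag{10}$$
Neither (6) nor (10) involves $n$. By Lemma 3, the sensitivity therefore stays bounded as segments are added, provided that $m$ and the ratios in these two formulas stay bounded.

Two questions remain. First, Theorem 3 limits the precision of every root finder for $R_n$, but our bounds on the number of calls cover only comparison-based rules. They leave open how many calls are needed by a method that uses the exact value of $R_0$. Second, we have not bounded the number of sweeps made by the tree algorithm SBWS-T of [5], which follows the edge-by-edge scheme of [3].

## APPENDIX
## PROOFS OF LEMMAS

We begin with a lemma used in both upper bounds.

**Lemma 11:** Under the hypotheses of Lemma 4, let $T\ge6K$. The gain steps taken at $P\ge T$ satisfy
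$$\textstyle\sum s\le\ln(Kn)+2n\sqrt{K/T}.$$

*Proof:* Assume that there is such a step. We first find a state, preceding all such steps, with $P\ge T/2$ and $R\ge T/(2Kn)$.

If $P_n\ge T/2$, the initial state qualifies, since $C_L\le K$. Otherwise, consider the shunt steps that start with $P<T$ and end with $P>T/2$. There are at most $2n$ of them, and together they add at least $T/2$ to $P$. Each adds at most $KR/2$, so one of them has $R\ge T/(2Kn)$. Take the state just after it.

From that state on, every buffer multiplies $R$ by at least $T/(2K)>e$. By (5), every segment divides $R$ by at most $\exp\sqrt{2K/T}$. Since $R$ starts at no less than $1/n$ and ends at no more than $K$, at most $\ln(Kn)+n\sqrt{2K/T}$ buffers remain. Each segment at $P\ge T$ has $s\le\frac12\sqrt{K/T}$, and $\sqrt2+\frac12<2$. ∎

*Proof of Lemma 4:* 1) Setting $x_i=\hat r_i$ gives each component resistance 1 and capacitance at most $2K$. For any driver resistance at most $K$, the optimal delay is thus at most $(K+n)(K+2Kn)\le6K^2n^2$. The run is optimal for the driver resistance $R_0$, and $P_0=R_0C_0$ is one term of that delay. Since $P\le P_0$, the upper bound follows.

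Suppose that $P_n\le1/(6K^3)$. As long as $P\le1/(2K)$, every gain step at least halves $R$, by Lemma 1 and (5). The $j$th component of the run then adds at most $2^{1-j}KR_n$ to $P$. By induction,
$$P\le P_n+2KR_n\le3K^2P_n\le1/(2K)$$
throughout. Hence $R_0\le R_n\le KP_n<1/K$, a contradiction.

2) If $K>n$, apply Lemma 3 to the whole run, with $S=n$ and $M=O(\log K)$ by (6) and part 1.

Otherwise, fix $T_0\ge6K$ and divide the run into phases. Phase 0 consists of the steps that start with $P<T_0$. Phase $j\ge1$ consists of those that start with $2^{j-1}T_0\le P<2^jT_0$. By part 1, there are $O(\log(Kn))$ phases.

Apply (6) to all steps of a phase except the last, for which $\theta\le1$. Phase 0 has $\sum\theta\le1+\ln(6K^3T_0)$, and every later phase has $\sum\theta\le2$. Put $H=n\sqrt{K/T_0}$. By Lemma 11, phase $j\ge1$ has $\sum s\le\ln(Kn)+2H\,2^{-(j-1)/2}$. Let $S_0$ bound $\sum s$ in phase 0. Applying Lemma 3 to each phase and summing a geometric series gives
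$$\ln A=O\Big(\sqrt{S_0\log(KT_0)}+\sqrt H+\log^{3/2}(Kn)\Big). \tag{11}$$
The derivation of (11) is valid for every $K$. For $K\le n$, the choice $T_0=6K$ and $S_0=n$ completes the proof. ∎

*Proof of Lemma 5:* Since $SOLVE$ is a smooth bijection with $A\ge1$, runs are smoothly parametrized by $(\ln C_L,\ln R_0)$. We vary one coordinate at a time.

With $C_L$ fixed, the derivatives of $\ln R$ and $\ln P$ with respect to $\ln R_0$ are $a/A$ and $p/A$. Both lie in $(0,1]$.

With $R_0$ fixed, let $(a,p)$ instead denote the derivative with respect to $\ln C_L$. Then $p-a=1$ initially and $a=0$ finally. The maps of Lemma 2 are invertible, so the final $p$ is nonzero. Their inverses are
$$(a,p)\mapsto(a-sp,\ p),\qquad(a,p)\mapsto\big(a,\ (p-\theta a)/(1-\theta)\big).$$
Both preserve the region $a\le0<p$, and in that region neither decreases $|a|$ or $p$. If the final $p$ were negative, applying this to $(-a,-p)$ would give $p-a<0$ initially. So it is positive, and at every step $|a|$ and $p$ are at most the initial value of $|a|+p$, which is 1.

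Integrating proves the claims for $R$ and $P$. Consequently $C=P/R$ changes by a factor of at most $e^{2\Delta}$, and the formulas for $s$ and $\theta$ give the rest. ∎

*Proof of Lemma 7:* Start with $R=P=2$ and place a buffer, after which $R=4$. Let $\eta=1/(4n)$. Until there are $n$ components, place a segment if $R>\eta$ and a buffer otherwise. The source end will be modified below.

Since $P\ge2$, every segment has $t\le2$ and every buffer at least doubles $R$. So $R>\eta/2$ throughout, and no two buffers are adjacent.

We show by induction that $P\le50$. While this holds, (5) gives $t>1.14$. A segment entered with resistance $R$ adds at most $R$ to $P$. The segments before the second buffer number $O(\log n)$ and add at most $4/(1-1/1.14)<33$. Every later segment is entered with $R\le50\eta$, so these segments add at most $12.5$ in total. Hence $P<48$, which closes the induction. Because $1.14^{30}>50$, at most 30 segments are consecutive after the second buffer.

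Let $R^{(j)}$ and $P^{(j)}$ be the values after $j$ components. If all later components are replaced by buffers, the run returns $F(j)=R^{(j)}(P^{(j)})^{n-j}$. We have $F(j+1)\ge F(j)/100$ and $F(n)\le50\eta<1$. Also $F(j)\ge1$ whenever $n-j\ge\log_2(8n)$. Make the replacement at the largest $j$ with $F(j)\ge1$. This changes $O(\log n)$ components and gives $1\le R_0<100$. The resulting line is $U_n$, and parts 1 and 2 hold.

For part 3, every shunt step in the first half of the given run has
$$\theta=\frac{R}{2P_{\rm after}}\ge\frac1{800\Gamma^2n}.$$
Let $b=\lceil60\Gamma\sqrt n\rceil$. Discard the initial $O(\log n)$ components and cut the rest of the first half into $\Omega(\sqrt n)$ blocks of $31b$ components. Each block has $\sum s\ge b$ and $\sum\theta\ge b/(800\Gamma^2n)$. The product of these two bounds exceeds 4. By Lemma 3, each successive pair of blocks at least doubles $a$. ∎

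*Proof of Lemma 8:* 1) If $m\le\sqrt n$, then (10), (6) and Lemma 4 give $\sum s=O(m\log n)$ and $\sum\theta=O(\log n)$. Lemma 3 yields $\ln A=O(\sqrt m\log n)$, and $\log n=O(\log(2n/m))$.

If $m>\sqrt n$, use (11) with $T_0=6K(n/m)^2$, so that $H\le m$. Let $m_j$ be the number of buffers at $P\ge2^{j-1}T_0$. Only $O(\log n)$ of these numbers are nonzero, so Lemma 11 gives $\sum_{j\ge1}m_j=O(\log^2n+m)=O(m)$. Therefore
$$\sum_{\rm buffers}\ln(P/\tau_i)\le m\ln(KT_0)+\ln2\sum_{j\ge1}m_j=O(m\log(2n/m)).$$
Also $\ln(R_n/R_0)=O(\log n)$. By (10) we may take $S_0=O(m\log(2n/m))$, and (11) gives the claim.

2) Suppose first that $n<810m$. Use $U_m$ if $m$ is large enough for Lemma 7, and a single unit buffer otherwise.

Now let $n\ge810m$. Put $Q=\sqrt{n/(10m)}\ge9$, $Z=2^{15}$ and $\delta=1/(Zm)$. All $\hat r_i$ and $\hat c_i$ equal 1, and $R_D=1$. We build the line along a reference run that starts at $(R,C)=(Q,1)$. A *stage* consists of a buffer followed by segments, which are added as long as $C<1$. A segment entered with values $C$ and $P$ receives $f_i=\delta C/\sqrt P\le1$. We build $m$ stages.

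Consider a segment entered with $P\ge9$. Its first shunt step has $\varphi/C=\delta/(2\sqrt P)<1/48$. Using (5), we obtain
$$\frac1{3\sqrt P}\le s\le\frac1{2\sqrt P},\qquad 2s\le h\le3s.$$
The first shunt step has $\theta\ge\delta s/2$. The two shunt steps together increase $\ln P$ by at most $\delta/\sqrt P\le3\delta s$. Hence the segment increases $\ln C$ by an amount in $[2s,4s]$, which is less than $\ln3$.

Every stage therefore begins and ends with $1\le C<3$. If a stage begins with $P=P_*$, its buffer divides $C$ by $P_*$. Its segments then increase $\ln C$ by between $\ln(P_*/3)$ and $\ln(3P_*)$, so they satisfy
$$\tfrac18\ln P_*\le\textstyle\sum s\le\ln P_*. \tag{12}$$
The upper bound also holds for every initial part of the stage. This bounds $P$ above and $s$ below, so the stage is finite.

By (12), a stage multiplies $\ln P$ by at most $1+3\delta$. Hence $P\le Q^2$ throughout, every segment has $s\ge1/(3Q)$, and a stage has at most $6Q\ln Q$ segments.

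After the last stage, $3<R\le Q^2$. Append segments with $f_i=0$ until $R\le2$. By (5), at most $3Q\ln Q$ of them are used, and $1<R_0\le2$. The line has at most $m(1+6Q\ln Q)+3Q\ln Q\le10mQ^2=n$ components.

By Lemma 5, every $s$ and $\theta$ of an admissible run is at least $1/64$ of its reference value. Let $S=Z\sqrt m$. Cut the $m$ stages into blocks whose segments have a reference sum of $s$ in $[S,S+1)$, discarding any remainder. By (12), there are at least $m\ln Q/(8(S+1))-1$ blocks. In an admissible run, each has $\sum s\ge S/64$ and $\sum\theta\ge\delta S/128=1/(128\sqrt m)$. The product of these bounds is 4, so each successive pair of blocks at least doubles $a$. Since $\ln Q=\Omega(\log(2n/m))$, the claim follows. ∎

*Proof of Lemma 9:* Suppose that cell $j$ is entered in the state $(R,C)=(2\omega^j,1)$. Its buffer has gain $2\omega$. The first shunt step makes $P=2\omega^j(1+\omega f)$, so the segment has $t=2$ and $s=1/3$. The cell is left with $R=2\omega^{j+1}$ and $C=1/\omega+3f/2=1$. This proves the first claim. The two shunt steps satisfy $1-(1-\theta_1)(1-\theta_2)=1-1/\omega=3f/2$.

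For a run as in the second claim, Lemma 5 shows that every $s$ and $\theta$ is at least $\kappa=e^{-2\Delta}$ times the value above. Its two shunt steps in a cell thus have combined weight
$$\bar\theta\ge1-(1-\kappa\theta_1)(1-\kappa\theta_2)\ge3\kappa f/2.$$
Let the cell map $(a,p)$ to $(a',p')$. After the buffer, the first coordinate is at least $a+p$. Therefore
$$a'\ge a+\tfrac43\kappa p,\qquad p'\ge(1-\bar\theta)p+\bar\theta(a+p)\ge p+\tfrac32\kappa fa.$$
The nonnegative matrix of these lower bounds has eigenvalue $1+\kappa\sqrt{2f}$ with eigenvector $(1,\frac34\sqrt{2f})$. This vector is at most $(1,1)$ in both coordinates, and the claim follows. ∎

*Proof of Lemma 10:* Let $X$ be the optimal run for the given load. By Lemmas 5 and 7, it has $1/100\le P^X\le10^4$ and $R^X\ge1/(1600n)$ throughout. Let $Y$ be the run with the same load whose $R_{\rm mid}$ is exactly twice, or exactly half, that of $X$.

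The quantities $\ln(R^Y/R^X)$ and $\ln(P^Y/P^X)$ are integrals of $a$ and $p$ over $\ln R_n$. So they have the same constant sign, and their absolute values never decrease along the run.

Count positions from the sink. Between positions $n/2$ and $3n/4$ there are $\Omega(n)$ segments, and they add $\Omega(1)$ to $P^X$. Each shunt step there adds at least twice as much to $P^Y$ in the first case, and at most half as much in the second. Since $P^X=O(1)$, we have $|\ln(P^Y/P^X)|=\Omega(1)$ from position $3n/4$ on.

Each buffer adds $\ln(P^Y/P^X)$ to $\ln(R^Y/R^X)$, and there are $\Omega(n)$ buffers between positions $3n/4$ and $7n/8$. So $|\ln(R^Y/R^X)|=\Omega(n)$ from position $7n/8$ on.

*Case 1) $R^Y>R^X$.* The next segment makes $P^Y\ge2^{\Omega(n)}$. The delay of the buffer after it equals the value of $P$ there. Increasing $R_n$ further only increases this value, since $p>0$.

*Case 2) $R^Y<R^X$.* Then $R_0^Y\le2^{-\Omega(n)}$, while $P_0^Y\ge P_n^Y\ge P_n^X/2\ge1/200$. The actual driver therefore has delay $R_DC_0^Y=P_0^Y/R_0^Y\ge2^{\Omega(n)}$. Decreasing $R_n$ further cannot decrease $C_0$, since $\partial\ln C_0/\partial\ln R_n=p-a\le0$.

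Every $R_n$ that is not close lies beyond one of the two values defining $Y$. ∎
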